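\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Partial regularity and the Euler--Lagrange equation\\
for fractional variational problems with indefinite integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Tonelli partial regularity theorem for Lagrangians that depend on a
Caputo derivative, a fractional integral and an indefinite integral. For
superlinear problems, the Caputo derivative of a minimizer is locally bounded on
an open set of full measure, and the Euler--Lagrange equation holds on that set.
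We assume neither convexity nor any bound on the derivatives of the data with
respect to the state. The derivatives with respect to the nonlocal arguments are
required to be at most a multiple of the size of the data. This condition is
sharp: if it is relaxed by any unbounded factor, either conclusion may fail on
every subinterval. The singular set may have Hausdorff dimension one.
\end{abstract}

\begin{center}
{\bf MSC 2020:} 49K05, 49N60, 49J05, 26A33.
\end{center}


\section{Introduction}

Variational problems whose integrand contains an indefinite integral go back to
Euler (see \cite{Fraser}), and were taken up again in \cite{Gregory}. Almeida,
Pooseh and Torres \cite{APT} formulated them for fractional operators. Their main
theorem is an Euler--Lagrange equation for minimizers whose Caputo derivative is
continuous on the closed interval. The direct method, however, gives minimizers
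whose Caputo derivative is only known to be in $L^p$. These are the minimizers
studied here.

We first fix the notation. For $\gamma>0$ and $f\in L^1(a,b)$, the left and right
Riemann--Liouville integrals are
$$
I^\gamma f(x)=\frac{1}{\Gamma(\gamma)}\int_a^x (x-s)^{\gamma-1}f(s)\,ds,
\qquad
I_-^\gamma f(x)=\frac{1}{\Gamma(\gamma)}\int_x^b (s-x)^{\gamma-1}f(s)\,ds .
$$
For $\alpha\in(0,1)$, the left Caputo derivative and the right Riemann--Liouville
derivative are
$$
{}^C\!D^\alpha y=\frac{d}{dx}I^{1-\alpha}(y-y(a)),
\qquad
D_-^\alpha f=-\frac{d}{dx}I_-^{1-\alpha}f ,
$$
wherever they exist. If $y$ is absolutely continuous, then
${}^C\!D^\alpha y=I^{1-\alpha}y'$. We use the following standard facts and their
right-sided versions \cite{Samko}. The operators $I^\gamma$ are injective and
bounded on every $L^q(a,b)$, and
$I^{\gamma_1}I^{\gamma_2}=I^{\gamma_1+\gamma_2}$. If $1/\alpha<p\le\infty$, then
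$I^\alpha$ maps $L^p$ boundedly into the H\"older space $C^{0,\alpha-1/p}[a,b]$,
and $I^\alpha f(a)=0$. Finally, $\int_a^b g\,I^\gamma f=\int_a^b f\,I_-^\gamma g$
if one of the two functions is integrable and the other is bounded.

Fractional Euler--Lagrange equations first appeared in the work of Riewe
\cite{Riewe}. The rigorous derivations known to us are of two kinds. In the first,
the fractional derivative of the minimizer is assumed to be continuous or bounded
\cite{APT,BF,LT,YYM}. Very simple problems have no solution in such a class
\cite{BF,Ferreira,YYM}. In the second, the derivative belongs to $L^p$, and
polynomial bounds are imposed on the Lagrangian and on its derivatives, including
the derivative with respect to the state \cite{Bourdin,BI,BOT}. In the classical
theory neither assumption is necessary. By Tonelli's theorem
\cite{Tonelli,BM,CV}, minimizers of regular superlinear problems are smooth on an
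open set of full measure and solve the Euler--Lagrange equation there, although
the integrated form of the equation may fail \cite{BM}. The proofs modify the
minimizer on a short interval. For $\alpha<1$, such a modification changes the
derivative at later times as well \cite[Proposition~3.3]{BF}, and we are not aware
of a fractional version of Tonelli's theorem.

Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:fund}, is such a
version, for the functionals of \cite{APT} and for vector-valued unknowns. It
removes the a priori regularity required in the results of the first kind, without
the bound on the state derivative required in those of the second. In
Section~\ref{sec:convex} we treat convex problems, for which minimizers exist and
the equation holds at every regular point. Section~\ref{sec:constr} constructs
Lagrangians with a prescribed singular minimizer. We use them in
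Section~\ref{sec:sharp} to show that the singular set can have dimension one and
that our growth condition is optimal. In particular, and in contrast with the
case $\alpha=1$, a minimizer that is smooth on $[a,b)$ may violate the
Euler--Lagrange equation at every point.


\section{The fundamental problem}
\label{sec:fund}

Fix $\alpha\in(0,1)$, $\beta>0$, $p\in(1/\alpha,\infty)$ and
$y_a,y_b\in\mathbb{R}^n$. Let $L(x,y,v,w,z)$ and $l(x,y,v,w)$ be real functions of
class $C^1$, where $x\in[a,b]$, $y,v,w\in\mathbb{R}^n$ and $z\in\mathbb{R}$.
Partial derivatives are denoted by subscripts. We consider trajectories
$$
y=y_a+I^\alpha u,\qquad u\in L^p((a,b);\mathbb{R}^n),\qquad y(b)=y_b ,
$$
so that $y$ is continuous, $y(a)=y_a$ and $u={}^C\!D^\alpha y$. With
$w=I^\beta y$, we write as in \cite{APT}
$$
\{y\}(x)=(x,y(x),u(x),w(x)),\qquad
z(x)=\int_a^x l\{y\}(s)\,ds,\qquad
[y](x)=(x,y(x),u(x),w(x),z(x)).
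$$
A trajectory is \emph{admissible} if $l\{y\}$ and $L[y]$ are integrable. The
problem is to minimize
\begin{equation}
\label{eq:J}
J(y)=\int_a^b L[y](x)\,dx
\end{equation}
over the admissible trajectories. By a \emph{minimizer} we mean a local minimizer
with respect to the $L^p$ distance between Caputo derivatives.

\begin{definition}
The regular set $\Omega$ of a trajectory $y$ is the open set of points of $(a,b)$
that have a neighborhood on which ${}^C\!D^\alpha y$ is essentially bounded. Its
complement in $(a,b)$ is the singular set.
\end{definition}

The first hypothesis concerns only the nonlocal arguments.

\begin{itemize}
\item[(H1)] There are $\delta>0$ and $m\in L^1(a,b)$ such that, for almost every $x$,
$$
|L_v|+|L_w|+|L_z|+|l_v|+|l_w|\le m(x)
$$
at all points $(x,y(x),u(x)+\xi_1,w(x)+\xi_2,z(x)+\xi_3)$ with $|\xi_i|\le\delta$.
\end{itemize}

\begin{remark}
\label{rem:growth}
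Hypothesis {\rm(H1)} holds for every admissible trajectory if, for $(y,w,z)$ in any
bounded set, there is a constant $C$ such that
\begin{equation}
\label{eq:growth}
|L_v|+|L_w|+|L_z|+|l_v|+|l_w|\le C\left(1+|v|^p+|L|+|l|\right).
\end{equation}
Indeed, $N=1+|v|^p+|L|+|l|$ is then Lipschitz along each segment that joins
$[y](x)$ to a point as in {\rm(H1)} with $\delta=1$, and its derivative along the
segment is at most $C'N$. By Gronwall's lemma $N\le C''N[y](x)$ at these points,
and $N[y]$ is integrable. Condition \eqref{eq:growth} allows exponential growth in
$v$, and it does not involve $L_y$ or $l_y$.
\end{remark}

Under (H1) we define
$$
\lambda(x)=\int_x^b L_z[y](s)\,ds,\qquad
P=L_v[y]+\lambda\,l_v\{y\},\qquad
Q=L_y[y]+\lambda\,l_y\{y\},\qquad
R=L_w[y]+\lambda\,l_w\{y\}.
$$
The functions $P$ and $R$ are integrable, but $Q$ need not be
(Example~\ref{ex:BM}). Let $S$ be the set of $\mu\in\mathbb{R}$ for which
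$$
\frac{(L+\mu l)(x,y(x),v,w(x),z(x))}{|v|}\longrightarrow+\infty
\quad\mbox{as } |v|\to\infty,\mbox{ uniformly in } x\in[a,b].
$$
The second hypothesis is one of superlinearity.

\begin{itemize}
\item[(H2)] For almost every $x$, $\lambda(x)$ is an interior point of $S$.
\end{itemize}

For instance, $S=\mathbb{R}$ if $L$ is superlinear in $v$ and $l=o(L)$ as
$|v|\to\infty$, both locally uniformly in the other variables.

We need two tools. The first is Hardy's lemma, which follows from the layer-cake
formula: if $f\ge0$, and $\phi\ge0$ is nonincreasing on $(0,\infty)$, then
\begin{equation}
\label{eq:hardy}
\int_0^s f\le Ks\ \mbox{ for all } s>0
\quad\Longrightarrow\quad
\int_0^\infty f\phi\le K\int_0^\infty\phi .
\end{equation}
The second describes the Caputo derivative of a variation after the variation has
ended. Put
$$
c_\alpha=\frac{1}{\Gamma(\alpha)\Gamma(1-\alpha)},\qquad
\rho_\tau(s)=c_\alpha\frac{\tau^{1-\alpha}s^{\alpha-1}}{\tau+s},\qquad \tau,s>0 .
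$$
Each $\rho_\tau$ is a decreasing probability density on $(0,\infty)$. The next
lemma is a form of the classical formula for truncating a fractional integral
(cf. \cite[\S13]{Samko}).

\begin{lemma}
\label{lem:cut}
Let $k\in L^p(a,d)$ and $h=I^\alpha k$, and suppose that $h(d)=0$. Extend $h$ by
zero to $(d,\infty)$. Then $h=I^\alpha k$ almost everywhere on $(a,\infty)$,
provided that $k$ is extended by
\begin{equation}
\label{eq:cut}
\begin{split}
k(d+\tau)&=-\frac{\alpha}{\Gamma(1-\alpha)}\int_0^{d-a}\frac{h(d-s)}{(\tau+s)^{1+\alpha}}\,ds\\
&=-c_\alpha\int_0^{d-a}\Bigl(\frac{s}{\tau}\Bigr)^{\alpha}\frac{k(d-s)}{\tau+s}\,ds
=\int_0^{d-a}\rho_\tau(s)\,k(d-s)\,ds .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
The function $X=I^{1-\alpha}h$ is continuous on $[a,\infty)$ and equals $I^1k$ on
$[a,d]$. The first expression in \eqref{eq:cut} is $X'(d+\tau)$. By Fubini's
theorem,
$$
X(d+\tau)=c_\alpha\int_0^{d-a}k(d-s)\int_0^{s/(\tau+s)}\xi^{\alpha-1}(1-\xi)^{-\alpha}\,d\xi\,ds ,
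$$
and differentiation gives the second expression. The third is obtained by adding
$c_\alpha\tau^{-\alpha}\int_0^{d-a}s^{\alpha-1}k(d-s)\,ds$, which is zero because
$h(d)=0$. The second expression is $O(\tau^{-\alpha})$. Hence the extension of $k$
is locally integrable and $X=I^1k$ on $[a,\infty)$. Therefore
$I^{1-\alpha}(h-I^\alpha k)=0$, and the claim follows by injectivity.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $y$ be a minimizer of \eqref{eq:J} that satisfies {\rm(H1)}, and let $\Omega$
be its regular set.
\begin{enumerate}
\item[\rm(i)] The function $I_-^{1-\alpha}P$ is locally Lipschitz on $\Omega$, and
almost everywhere on $\Omega$
\begin{equation}
\label{eq:EL}
L_y[y]+\lambda\,l_y\{y\}
+D_-^\alpha\bigl(L_v[y]+\lambda\,l_v\{y\}\bigr)
+I_-^\beta\bigl(L_w[y]+\lambda\,l_w\{y\}\bigr)=0 .
\end{equation}
\item[\rm(ii)] If {\rm(H2)} also holds, then $\Omega$ has full measure in $(a,b)$.
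In particular, \eqref{eq:EL} holds almost everywhere on $[a,b]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We localize the du Bois-Reymond argument of \cite{Bourdin,BI}. Take
$h\in C_c^\infty(\Omega;\mathbb{R}^n)$. The functions $k=I^{1-\alpha}h'$ and
$I^\beta h$ are bounded. On the support of $h$, all arguments of $L$ and $l$ along
$y+\epsilon h$ are bounded. Off this support the state is unchanged, and (H1)
applies. For small $|\epsilon|$ we thus obtain, first for $l$ and then for $L$,
$$
|l\{y+\epsilon h\}-l\{y\}|+|L[y+\epsilon h]-L[y]|\le C|\epsilon|(1+m).
$$
So $y+\epsilon h$ is admissible, and we may differentiate under the integral signs
at $\epsilon=0$. With all derivatives evaluated along $y$, Fubini's theorem gives
\begin{align*}
0&=\int_a^b\Bigl(L_y\cdot h+L_v\cdot k+L_w\cdot I^\beta h
+L_z\int_a^x\bigl(l_y\cdot h+l_v\cdot k+l_w\cdot I^\beta h\bigr)ds\Bigr)dx\\
&=\int_a^b\bigl(Q\cdot h+P\cdot k+R\cdot I^\beta h\bigr)dx
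=\int_a^b\bigl((Q+I_-^\beta R)\cdot h+I_-^{1-\alpha}P\cdot h'\bigr)dx .
\end{align*}
Thus $(I_-^{1-\alpha}P)'=Q+I_-^\beta R$ in the sense of distributions on $\Omega$.
The functions $P,Q,R$ are locally bounded on $\Omega$, and $P,R\in L^1(a,b)$.
Hence $I_-^{1-\alpha}P$ and $I_-^\beta R$ are continuous on $\Omega$, and (i)
follows.

\medskip

(ii) Let $d\in(a,b)$ be a Lebesgue point of $u$ and $m$ such that $\lambda(d)$ is
interior to $S$. We claim that $u$ is essentially bounded on $(d-r,d)$ for some
$r>0$. This suffices. Indeed, almost every point is such a $d$, and by the claim
$d$ either belongs to $\Omega$ or is the right endpoint of one of the countably
many components of $\Omega$.

As in direct arguments for the classical problem (cf. \cite{Ferriero}), we remove
the large values of the derivative. Lemma~\ref{lem:cut} will control the effect of
this at later times.

\emph{Step 1: notation.}
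Put $u_0=u(d)$ and choose $\eta>0$ with $\lambda(d)\pm\eta\in S$. Since
$L+\lambda(d)l-\eta|l|$ is the minimum of the two functions
$L+(\lambda(d)\pm\eta)l$, there are numbers $\theta(M)$, tending to $\infty$ with
$M$, such that
\begin{equation}
\label{eq:theta}
L[y]+\lambda(d)\,l\{y\}-\eta\,|l\{y\}|\ge\theta(M)\,|u-u_0|
\quad\mbox{wherever } |u-u_0|>M .
\end{equation}
Let $M\ge1$. Below, $C$ and $C_0$ denote constants independent of $M$ and $r$, the
constants $C_M$ may depend on $M$, and $r\le1$ is taken sufficiently small
depending on $M$. Define
$$
\Lambda=(d-r,d),\qquad
A=\{x\in\Lambda:|u-u_0|\le1\},\qquad
B=\{x\in\Lambda:|u-u_0|>M\},
$$
$$
\varepsilon=\varepsilon(r)=\sup_{0<s\le r}\frac1s\int_{d-s}^d|u-u_0|\,\mathbf{1}_{\{|u-u_0|>M\}}\,dx .
$$
Clearly $|B|\le\varepsilon r$. Because $d$ is a Lebesgue point,
$\varepsilon(r)\to0$ as $r\to0$, we have $|A|\ge r/2$ for small $r$, and
$\int_d^{d+\tau}m\le C\tau$ for $0<\tau\le b-d$.

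\emph{Step 2: the competitor.}
On $(a,d)$ let $k=(u_0-u)\mathbf{1}_B+\xi\mathbf{1}_A$, where $\xi\in\mathbb{R}^n$
is determined by $I^\alpha k(d)=0$, that is,
$$
\xi\int_A(d-x)^{\alpha-1}dx=\int_B(d-x)^{\alpha-1}(u-u_0)\,dx .
$$
The integral on the left is at least $r^\alpha/2$. By \eqref{eq:hardy}, the one on
the right has norm at most $\varepsilon r^\alpha/\alpha$. So
$|\xi|\le C\varepsilon$, and $\int_{d-s}^d|k|\le C\varepsilon\min\{s,r\}$ for all
$s$. Extend $k$ to $(d,b)$ by Lemma~\ref{lem:cut}. The last formula in
\eqref{eq:cut}, together with \eqref{eq:hardy}, gives $|k(d+\tau)|\le C\varepsilon$.
Using also the middle formula, we get
\begin{equation}
\label{eq:tail}
|k(d+\tau)|\le C\varepsilon\min\{1,(r/\tau)^{1+\alpha}\}.
\end{equation}
In particular $k\in L^p(a,b)$, and $\|k\|_p\to0$ as $r\to0$. The function
$h=I^\alpha k$ vanishes outside $\Lambda$, so $\tilde y=y+h$ satisfies the boundary
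conditions. Put $q=I^\beta h$. Both $h$ and $q$ tend uniformly to zero with $r$,
and Young's inequality gives
\begin{equation}
\label{eq:inside}
\int_\Lambda(|h|+|q|)\,dx\le Cr^\alpha\int_\Lambda|k|\,dx\le C\varepsilon r^{1+\alpha}.
\end{equation}
Moreover, $|q(d+\tau)|\le C\tau^{\min\{\beta,1\}-1}\|h\|_1$. Applying
\eqref{eq:hardy} to $m(d+\cdot)$, with this bound and with \eqref{eq:tail}, we find
\begin{equation}
\label{eq:outside}
\int_d^b m\,(|k|+|q|)\,dx\le C\varepsilon r .
\end{equation}

\emph{Step 3: the indefinite integral.}
Nothing changes to the left of $\Lambda$. On $B$ the new Caputo derivative is
$u_0$, so $|l\{\tilde y\}|\le C$ there. Elsewhere, the mean value theorem and (H1)
give
$$
|l\{\tilde y\}-l\{y\}|\le
\begin{cases}
C(|\xi|+|h|+|q|)&\mbox{on } A,\\
C_M(|h|+|q|)&\mbox{on } \Lambda\setminus(A\cup B),\\
m\,(|k|+|q|)&\mbox{on } (d,b).
\end{cases}
$$
We may assume that $C_Mr^\alpha\le1$. Put $Z=\int_Bl\{y\}$ and
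$Z^*=\int_B|l\{y\}|$; both tend to zero with $r$. By \eqref{eq:inside} and
\eqref{eq:outside}, the indefinite integral $\tilde z$ associated with $\tilde y$
satisfies
\begin{equation}
\label{eq:z}
|\tilde z-z|\le Z^*+C\varepsilon r\ \mbox{ on } [a,b],
\qquad
|\tilde z-(z-Z)|\le C\varepsilon r\ \mbox{ on } [d,b].
\end{equation}

\emph{Step 4: the cost.}
On $\Lambda$ we estimate $L$ in the same way. On $\Lambda\setminus B$ there is an
additional term, at most $C_M|\tilde z-z|$. Hence
$$
\int_\Lambda(L[\tilde y]-L[y])\,dx
\le-\int_BL[y]\,dx+C\varepsilon r+C_M\left(rZ^*+\varepsilon r^{1+\alpha}\right).
$$
On $(d,b)$ we have $\tilde y=y$. By (H1), \eqref{eq:outside} and \eqref{eq:z},
$$
\int_d^b\bigl|L[\tilde y]-L(x,y,u,w,z-Z)\bigr|\,dx\le C\varepsilon r .
$$
By (H1) again, the function $s\mapsto\int_d^bL(x,y,u,w,z+s)\,dx$ is defined near
$s=0$ and has derivative $\lambda(d)$ at $0$. So, for small $r$,
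$$
\int_d^b(L[\tilde y]-L[y])\,dx\le-\lambda(d)Z+\frac\eta2Z^*+C\varepsilon r .
$$
These estimates also show that $\tilde y$ is admissible. We add them, with $r$ so
small that $C_Mr\le\eta/2$ and $C_Mr^\alpha\le1$. By minimality and
\eqref{eq:theta}, there is $r_0=r_0(M)>0$ such that
\begin{equation}
\label{eq:key}
0\le J(\tilde y)-J(y)\le-\theta(M)\int_B|u-u_0|\,dx+C_0\,\varepsilon(r)\,r
\qquad\mbox{for all } r\le r_0 .
\end{equation}

\emph{Step 5: conclusion.}
Since $C_0$ does not depend on $M$, we can fix $M$ with $\theta(M)\ge2C_0$. Then
\eqref{eq:key} gives
$$
\frac1r\int_{d-r}^d|u-u_0|\,\mathbf{1}_{\{|u-u_0|>M\}}\,dx\le\frac12\,\varepsilon(r_0)
\qquad\mbox{for all } r\le r_0 .
$$
Taking the supremum over $r$, we obtain $\varepsilon(r_0)\le\varepsilon(r_0)/2$. As
$\varepsilon(r_0)$ is finite, it is zero. Thus $|u-u_0|\le M$ almost everywhere on
$(d-r_0,d)$, which proves the claim.
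\end{proof}

Equation \eqref{eq:EL} is the equation of \cite{APT}. We have grouped its two terms
under $D_-^\alpha$, because minimality gives the fractional differentiability of
their sum.

\begin{corollary}[cf. Theorem~1 of \cite{APT}]
Let $y$ minimize $J$ among the absolutely continuous functions that satisfy the
boundary conditions and have a continuous Caputo derivative on $[a,b]$. Then
\eqref{eq:EL} holds at every point of $[a,b]$.
\end{corollary}

\begin{proof}
Here (H1) holds with a constant $m$, and $\Omega=(a,b)$. The proof of
Theorem~\ref{thm:main}(i) only uses competitors from this class. The functions
$I_-^{1-\alpha}P$ and $Q+I_-^\beta R$ are continuous on $[a,b]$, so the second is
the derivative of the first at every point.
\end{proof}

\begin{example}
Let $\alpha>1/2$, $p=2$ and $J(y)=\int_0^1({}^C\!D^\alpha y)^2dx$, with $y(0)=0$ and
$y(1)=1$. There is no minimizer with a continuous Caputo derivative
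\cite[Example~4.1]{YYM}. In our class, the Cauchy--Schwarz inequality shows that
the minimizer is given by $u(x)=(2\alpha-1)\Gamma(\alpha)(1-x)^{\alpha-1}$. Here
$\Omega=(0,1)$, and \eqref{eq:EL} reads $D_-^\alpha u=0$.
\end{example}


\section{Convex problems}
\label{sec:convex}

Under convexity, the Euler--Lagrange equation holds pointwise on the regular set.

\begin{theorem}
\label{thm:cont}
Let $y$ be a minimizer that satisfies {\rm(H1)}. Then $P$ has a representative in
$C^{0,\alpha}_{\rm loc}(\Omega)$. Suppose in addition that
$v\mapsto(L+\lambda(x)l)(x,y(x),v,w(x),z(x))$ is strictly convex for each
$x\in\Omega$. Then ${}^C\!D^\alpha y$ is continuous on $\Omega$, and \eqref{eq:EL}
holds at every point of $\Omega$.
\end{theorem}

\begin{proof}
Put $V=I_-^{1-\alpha}P$, and let $\chi\in C_c^\infty(\Omega)$ be equal to $1$ near
a point $x_0$. By Theorem~\ref{thm:main}, $\chi V$ is Lipschitz. Therefore
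$$
I_-^1P=I_-^\alpha V=-I_-^1I_-^\alpha\bigl((\chi V)'\bigr)+I_-^\alpha\bigl((1-\chi)V\bigr).
$$
The last term is smooth near $x_0$. So, near $x_0$, $P$ differs from
$-I_-^\alpha((\chi V)')\in C^{0,\alpha}$ by a smooth function.

The map $\Pi(x,v)=(L_v+\lambda(x)l_v)(x,y(x),v,w(x),z(x))$ is continuous, and by
strict convexity it is injective in $v$. Outside a null subset of $\Omega$, the
function $u$ is locally bounded and $\Pi(x,u(x))=P(x)$. As $x\to x_0\in\Omega$
outside this set, every cluster point $v$ of $u(x)$ solves $\Pi(x_0,v)=P(x_0)$.
Hence $u(x)$ has a limit, and $u$ has a continuous representative on $\Omega$. Then
$V'=Q+I_-^\beta R$ is continuous on $\Omega$, which gives the last assertion.
\end{proof}

Together with the direct method, this gives a statement whose hypotheses involve
only the data.

\begin{theorem}
\label{thm:exist}
Assume \eqref{eq:growth}. Let $L$ be strictly convex in $v$, with
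$L\ge c|v|^p-C$ for some $c,C>0$. Suppose that either
\begin{enumerate}
\item $l$ does not depend on $v$; or
\item $l$ is convex in $v$, $0\le l\le C(1+|L|)$, and $L_z\ge0$.
\end{enumerate}
Then $J$ has a global minimizer. Every minimizer has a continuous Caputo derivative
on an open set of full measure, and satisfies \eqref{eq:EL} at every point of this
set.
\end{theorem}

\begin{proof}
We use the following theorem \cite{Ioffe}: if $\Psi(x,s,v)$ is continuous, bounded
below and convex in $v$, then $\int\Psi(x,s(x),u(x))\,dx$ is sequentially lower
semicontinuous under strong $L^1$ convergence of $s$ and weak $L^1$ convergence
of $u$.

A suitable constant $u$ gives an admissible trajectory. Take a minimizing sequence
$y_j$. By coercivity we may assume that $u_j\rightharpoonup u$ in $L^p$, and then
$y_j\to y$ and $w_j\to w$ uniformly. In case~1, also $z_j\to z$ uniformly, and so
$J(y)\le\liminf J(y_j)$. In case~2, the numbers $z_j(b)$ are bounded. Lower
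semicontinuity shows that $l\{y\}$ is integrable and that $z\le\liminf z_j$
pointwise. Hence $\min\{z_j,z\}\to z$ in $L^1$. Since
$L[y_j]\ge L(x,y_j,u_j,w_j,\min\{z_j,z\})$, we again get $J(y)\le\liminf J(y_j)$.

Every minimizer satisfies (H1), by Remark~\ref{rem:growth}. In case~1 we have
$S=\mathbb{R}$. In case~2 we have $S\supseteq(-1/C,\infty)$ and $\lambda\ge0$. In
both cases (H2) holds and $L+\lambda(x)l$ is strictly convex in $v$, so
Theorems~\ref{thm:main} and \ref{thm:cont} apply.
\end{proof}

\begin{example}
Theorem~\ref{thm:exist} applies, for all boundary values, to
$$
L=(y^3-x)^2\cosh v+|v|^p+w^2+z^2,\qquad l=y^2 ,
$$
a variant of Mani\`a's Lagrangian \cite{Mania}. Even for bounded $(y,w,z)$, the
derivative $L_y$ is dominated neither by a polynomial in $v$ nor by a multiple of
$1+L$.
\end{example}


\section{Lagrangians with a prescribed minimizer}
\label{sec:constr}

From now on $n=1$, $[a,b]=[0,1]$, $y_a=0$ and $p\ge2$. The last condition is no
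restriction. All the Lagrangians below satisfy $L\ge|v|^p$, so their admissible
trajectories do not change if $L^p$ is replaced by $L^q$ with $1/\alpha<q<p$.

As in the classical examples \cite{Mania,BM,Davie}, we penalize large derivatives
away from a given graph. To show that competitors of low cost stay close to this
graph, we use a barrier. We begin with a weak form of the usual maximum principle
and a product formula.

\begin{lemma}
\label{lem:tools}
{\rm(a)} Let $f\in L^1(0,d)$, and suppose that $H=I^\alpha f$ has a continuous
representative on $[0,d]$ with $H(0)\ge0$. If $f\ge0$ almost everywhere on
$\{H<0\}$, then $H\ge0$.

{\rm(b)} If $\sigma\in C^1[0,1]$ and $\varphi\in L^1(0,1)$, then
$\sigma I^\alpha\varphi=I^\alpha(\sigma\varphi+e)$ for a function $e$ with
$\|e\|_\infty\le\|\sigma'\|_\infty\|\varphi\|_1$.
\end{lemma}

\begin{proof}
(a) Extend $H$ and $f$ by zero to the negative axis. Let $H_\epsilon$ and
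$f_\epsilon$ be their convolutions with a nonnegative mollifier supported in
$(0,\epsilon)$. Then $f_\epsilon=I^{1-\alpha}H_\epsilon'$, and an integration by
parts gives Marchaud's formula
$$
f_\epsilon(x)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty
\frac{H_\epsilon(x)-H_\epsilon(x-s)}{s^{1+\alpha}}\,ds .
$$
Suppose that $\min H=-2\mu<0$. For small $\epsilon$, the function $H_\epsilon$
attains a minimum below $-\mu$ at some $x_\epsilon\in(0,d]$, and the formula gives
$f_\epsilon(x_\epsilon)<0$. On the other hand, $H<-\mu$ somewhere in
$(x_\epsilon-\epsilon,x_\epsilon)$. The negative part of $H$ is uniformly
continuous on $(-\infty,d]$, so for small $\epsilon$ we have $H<0$ on this whole
interval. Then $f_\epsilon(x_\epsilon)\ge0$, a contradiction.

(b) By Fubini's theorem,
$I^{1-\alpha}(\sigma I^\alpha\varphi)(x)=\int_0^xK(x,s)\varphi(s)\,ds$, where
$$
K(x,s)=c_\alpha\int_0^1\sigma(s+\xi(x-s))\,\xi^{\alpha-1}(1-\xi)^{-\alpha}\,d\xi .
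$$
We have $K(s,s)=\sigma(s)$ and $|K_x|\le\|\sigma'\|_\infty$. Hence
$I^{1-\alpha}(\sigma I^\alpha\varphi)=I^1(\sigma\varphi+e)$ with
$e(x)=\int_0^xK_x(x,s)\varphi(s)\,ds$, and we conclude by injectivity.
\end{proof}

\begin{lemma}
\label{lem:barrier}
There are $c_0,C>0$, depending only on $\alpha$ and $p$, with the following
property. Let $\sigma\in C^1[0,1]$ be positive almost everywhere, with
$\sigma\le1$ and $|\sigma'|\le c_0$. Let $k\in L^p$ and $h=I^\alpha k$, with
$h(1)=0$. If the function
$$
\varphi=\sigma^{-1}(k+1)_+\,\mathbf{1}_{\{|h|>\sigma\}}
$$
satisfies $\|\varphi\|_p\le1$, then
$|h|\le C(1+\|k\|_p)\,\sigma^{1-1/(\alpha p)}$ on $[0,1]$.
\end{lemma}

\begin{proof}
Let $\Theta=\sigma(1+I^\alpha\varphi)$. Then $\sigma\le\Theta\le C_1\sigma$, where
$C_1\ge1$ depends only on $\alpha$ and $p$. Take $c_0=1/(4C_1+4)\le1/8$. By
Lemma~\ref{lem:tools}(b), $\Theta=I^\alpha\kappa$, where
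$$
\kappa=\frac{\sigma(0)x^{-\alpha}}{\Gamma(1-\alpha)}+I^{1-\alpha}\sigma'+\sigma\varphi+e
\ge\sigma\varphi-3c_0\ge\sigma\varphi-\frac12 .
$$
So $\kappa-k\ge1/2$ almost everywhere on $\{|h|>\sigma\}$.
Lemma~\ref{lem:tools}(a), applied to $\Theta-h$, gives $h\le\Theta\le C_1\sigma$.

Now suppose that $h(x)<-\sigma(x)$, and let $(c,d)$ be the component of
$\{h<-\sigma\}$ that contains $x$. This set contains neither $0$ nor $1$, so
$h(d)=-\sigma(d)$. Apply Lemma~\ref{lem:tools}(a) on $[0,d]$ to
$\Theta-h-\frac12I^\alpha\mathbf{1}_{(c,d)}$, which is already known to be
nonnegative on $[0,c]$. Evaluating at $d$, we get
$$
(d-c)^\alpha\le2\Gamma(1+\alpha)\,(\Theta-h)(d)\le2(C_1+1)\,\sigma(d).
$$
Consequently $\sigma(d)\le\sigma(x)+c_0(d-c)^\alpha\le\sigma(x)+\sigma(d)/2$, that
is, $\sigma(d)\le2\sigma(x)$. The result now follows from
$|h(x)|\le\sigma(d)+C\|k\|_p(d-c)^{\alpha-1/p}$.
\end{proof}

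Let $E\subset(0,1]$ be a compact null set with $1\in E$, and let
$U=[0,1]\setminus E$. Let $t=t(x)$ be a regularized distance to $E$
\cite[Ch.~VI, Theorem~2]{Stein}. After multiplication by a constant, it satisfies
$$
t\in C^\infty(U),\qquad c\dist(x,E)\le t(x)\le\dist(x,E),\qquad |t'|\le1 ,
$$
for some $c>0$. If $E=\{1\}$ we take $t=1-x$. We call a function on $U$
\emph{tame} if it is smooth and its modulus is at most $Ct^{-\nu}$ for some $C$ and
$\nu$. Put $F(v)=(1+v^2)^{p/2}$, so that $F''\ge2$ and $|F'|\le pF$. All our
Lagrangians will satisfy
\begin{equation}
\label{eq:regular}
L\in C^\infty,\qquad L_{vv}\ge1,\qquad L\ge F(v).
\end{equation}

\begin{lemma}
\label{lem:constr}
Let $u$, $u'$ and $g$ be tame. Suppose that $u\in L^p$ is nonnegative, vanishes
near $x=0$, and satisfies $u/\log(1/t)\to\infty$ as $t\to0$. Put $y_0=I^\alpha u$
and $y_b=y_0(1)$. Then there are a function $\sigma=\delta t^K$, with $\delta>0$
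and $K\ge2$, and a Lagrangian $L^0(x,y,v)$ that satisfies \eqref{eq:regular} and
$|L^0_v|\le CL^0$, such that the corresponding functional $J^0$ has the following
properties.
\begin{enumerate}
\item[\rm(a)] The trajectory $y_0$ is admissible, $L^0_v[y_0]=F'(u)$, and
$L^0_y[y_0]+D_-^\alpha(L^0_v[y_0])=g$ on $U$.
\item[\rm(b)] If $y=y_0+h$ is admissible, $h=I^\alpha k$ and
$J^0(y)\le J^0(y_0)+1$, then $|h|\le t$, the function $gh$ is bounded, and
\begin{equation}
\label{eq:calib}
J^0(y)\ge J^0(y_0)+\int_0^1gh\,dx+\frac12\int_0^1k^2\,dx .
\end{equation}
\item[\rm(c)] If $h\in I^\alpha(L^p)$ and $h/\sigma$ is bounded, then
$J^0(y_0+\epsilon h)\to J^0(y_0)$ as $\epsilon\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix smooth functions $\eta,\chi,\psi,T$ on $\mathbb{R}$ as follows:
\begin{itemize}
\item $0\le\eta\le1$, with $\eta=0$ on $[-1/2,1/2]$ and $\eta=1$ outside $(-1,1)$;
\item $\chi=1-\eta$;
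\item $\psi$ is convex, $\psi=0$ on $(-\infty,0]$, $0\le\psi'\le1$ and $\psi(s)\ge s-1$;
\item $T(s)=s$ for $|s|\le s_0$ and $|T|\le2s_0$, where $2s_0(1+\|\chi''\|_\infty)=1$.
\end{itemize}

\emph{Step 1: integration by parts.}
Let $P=F'(u)$. Then $P\in L^{p/(p-1)}$, and $P$ and $P'$ are tame. If
$f\in L^1(0,1)$ is smooth on $U$ and is extended by zero beyond $1$, then
$D_-^\alpha f$ is smooth on $U$, and
$$
D_-^\alpha f(x)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{f(x)-f(x+s)}{s^{1+\alpha}}\,ds,
\qquad x\in U .
$$
We apply this to $P_j=\eta(jt)P$ and split the integral at $s=t(x)/2$. Since
$|(\eta(jt))'|\le C/t$ and $\|P_j\|_1\le\|P\|_1$, there is $\nu\ge1$ such that
$|D_-^\alpha P_j|\le Ct^{-\nu}$ uniformly in $j$. Also,
$D_-^\alpha P_j\to D_-^\alpha P$ pointwise on $U$. Each $P_j$ is smooth on $[0,1]$
and vanishes near $1$. So $P_j=I_-^\alpha D_-^\alpha P_j$, and
$\int P_jk=\int h\,D_-^\alpha P_j$ for $k\in L^p$ and $h=I^\alpha k$. By dominated
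convergence,
\begin{equation}
\label{eq:ibp}
\int_0^1Pk\,dx=\int_0^1h\,D_-^\alpha P\,dx\qquad\mbox{whenever } |h|\le t^\nu .
\end{equation}
Put $Q=g-D_-^\alpha P$, and increase $\nu$ so that $|g|+|Q|\le Ct^{-\nu}$.

\emph{Step 2: the Lagrangian.}
Let $J_0=\int_0^1(1+F(u))\,dx$ and $A_0=2(J_0+1)^{1/p}$. Choose $K$ large and then
$\delta$ small, so that $\sigma=\delta t^K$ satisfies the hypotheses of
Lemma~\ref{lem:barrier} and, with the constant $C$ of that lemma,
\begin{equation}
\label{eq:sigma}
C(1+A_0)\,\sigma^{1-1/(\alpha p)}\le\min\{t^\nu,\,s_0/|Q|\}\quad\mbox{on } U .
\end{equation}
Write $h=y-y_0(x)$ and $k=v-u(x)$. For $x\in U$, and for a constant $N$ to be
chosen below, define
$$
L^0(x,y,v)=1+F(v)+T(Qh)\,\chi(k)
+N\,\eta(h/\sigma)\left(\exp\psi(v-u/2+3)-1\right).
$$
For $x\in E$ let $L^0=1+F(v)$. The functions $u$, $y_0$, $Q$ and $\sigma$ are
smooth on $U$. Since $u\to\infty$ at $E$, the last two terms vanish when $v$ is
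bounded and $x$ is close enough to $E$. Hence $L^0$ is smooth. The last term, which
we call $L^*$, is nonnegative and convex in $v$, and $|L^*_v|\le N+L^*$. By the
choice of $s_0$, we obtain \eqref{eq:regular}, $L^0\ge L^*$ and $|L^0_v|\le CL^0$.

We have $L^*=0$ for $|h|\le\sigma/2$. This gives $J^0(y_0)=J_0$, $L^0_v[y_0]=P$ and
$L^0_y[y_0]=Q$, which proves (a). It also gives (c), by dominated convergence.

\emph{Step 3: proof of {\rm(b)}.}
The growth assumption on $u$ implies $\sigma^{-p}\le C\exp(u/2)$. Where
$|h|>\sigma$ and $k+1\ge0$, we have $L^*\ge N\exp(k+1+u/2)$. Hence the function
$\varphi$ of Lemma~\ref{lem:barrier} satisfies $\varphi^p\le C_2L^*/N$, with $C_2$
independent of $N$. Take $N=C_2(J_0+1)$.

If $J^0(y)\le J_0+1$, then $\|\varphi\|_p\le1$ and $\|k\|_p\le A_0$. By
Lemma~\ref{lem:barrier} and \eqref{eq:sigma}, $|h|\le t^\nu\le t$ and
$|Qh|\le s_0$. For fixed $x$, the function $s\mapsto F(u+s)+Qh\,\chi(s)$ then has
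second derivative at least $1$, and so
$$
L^0[y]\ge1+F(u)+Qh+Pk+\frac{k^2}{2} .
$$
Integrating and using \eqref{eq:ibp}, we obtain \eqref{eq:calib}.
\end{proof}


\section{Sharpness of the results}
\label{sec:sharp}

We first consider the size of the singular set. For $\alpha=1$ every closed null
set can occur \cite{Davie}. The following weaker statement is enough to rule out
any dimension bound below one in Theorems~\ref{thm:main} and \ref{thm:exist}.

\begin{theorem}
\label{thm:singular}
Let $E\subset(0,1]$ be a compact null set with $1\in E$ and
$\int_0^1|\log\dist(x,E)|^{2p}dx<\infty$. Then there are a terminal value $y_b$ and
a Lagrangian $L(x,y,v)$, satisfying \eqref{eq:regular} and $|L_v|\le CL$, such that
$J$ has a unique global minimizer, whose singular set is $E\setminus\{1\}$. The set
$E$ can have Hausdorff dimension one.
\end{theorem}

\begin{proof}
Let $\zeta\ge0$ be smooth, with $\zeta=0$ near $0$ and $\zeta=1$ near $E$. Apply
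Lemma~\ref{lem:constr} with $u=\zeta\log^2t$ and $g=0$, and take $L=L^0$. By
\eqref{eq:calib}, $y_0$ is the unique global minimizer. Its Caputo derivative $u$
is smooth on $U$ and tends to infinity at $E$.

For the last assertion, take the symmetric Cantor set in $[1/2,1]$ whose $j$th
generation consists of $2^j$ intervals of length $\ell_j=2^{-j-1}\exp(-\sqrt j)$.
The gaps created at step $j$ have length at least $c\exp(-2j)$, and total length at
most $\exp(-\sqrt{j-1})$. Their contribution to the integral is therefore at most
$Cj^{2p}\exp(-\sqrt{j-1})$, which is summable. The natural probability measure on
$E$ gives mass at most $2^{1-j}$ to an interval whose length lies in
$[\ell_{j+1},\ell_j)$. Since $2^{1-j}\le C_s\ell_{j+1}^s$ for every $s<1$, the mass
distribution principle shows that $E$ has dimension one.
\end{proof}

\begin{example}
\label{ex:BM}
Take $E=\{1\}$, $g=0$ and $u=\zeta t^{-s}$, where $(1-\alpha)/(p-1)<s<1/p$. Such an
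$s$ exists because $\alpha p>1$. Again $y_0$ is the unique global minimizer for
$L^0$. Near $x=1$ we have $I_-^{1-\alpha}P\ge c\,t^{1-\alpha-s(p-1)}\to\infty$. So
the derivative $Q=L^0_y[y_0]$ of this function is not integrable. As in the
classical examples of \cite{BM}, the Euler--Lagrange equation holds on $\Omega$ but
cannot be integrated over the whole interval.
\end{example}

Finally, we show that the right-hand side of \eqref{eq:growth} cannot be multiplied
by any unbounded nondecreasing function of $L$. The problems in the next theorem
satisfy all the other hypotheses of Theorem~\ref{thm:exist}.

\begin{theorem}
\label{thm:sharp}
Let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. For a suitable
$y_b$, the following holds.
\begin{enumerate}
\item[\rm(i)] There is a Lagrangian $L(x,y,v)$, satisfying \eqref{eq:regular} and
$|L_v|\le C\omega(L)L$, with a unique global minimizer $y$. The functions $y$ and
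${}^C\!D^\alpha y$ are smooth on $[0,1)$ and $L_v[y]$ is integrable, but
$$
L_y[y](x)+D_-^\alpha\bigl(L_v[y]\bigr)(x)=(1-x)^{-1-\alpha}
\qquad\mbox{for all } x\in[0,1).
$$
\item[\rm(ii)] There are a smooth function $l(x,y)$ and a Lagrangian $L(x,y,v,z)$,
satisfying \eqref{eq:regular} and $|L_v|+|L_z|\le C\omega(L)L$ for bounded $z$,
with a unique global minimizer whose regular set is empty.
\end{enumerate}
\end{theorem}

\begin{proof}
Decreasing $\omega$, we may assume that $\omega(s)\le1+\log(1+s)$. Let $E=\{1\}$
and $t=1-x$. Since $\rho_1(s)\to\infty$ as $s\to0$, we can choose $\tau_0=1$ and
$\tau_j>0$ such that
$$
\tau_{j+1}^{1-\alpha}\le\tfrac12\,\tau_j^{1-\alpha},\qquad
\omega\bigl(2^{-p}\rho_1(\tau_j)\bigr)\ge2^j,\qquad j\ge0 .
$$
Define
$$
r_j(x)=\rho_{\tau_j}(t),\qquad f=\sum_{j\ge0}2^{-j}r_j,\qquad W=\sum_{j\ge0}r_j .
$$
Both series converge locally uniformly for complex $t$ with positive real part, so
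$f$ and $W$ are smooth on $[0,1)$. Since $\int_0^1r_j\to1$, the function $f$ is
integrable and $W$ is not. Moreover $c\,t^{\alpha-1}\le f\le Ct^{-2}$ and
$|f'|\le2f/t$.

Suppose that $\tau_{i+1}<t\le\tau_i$. Then $\sum_{j\le i+1}r_j\le2^{i+1}f$, and
$$
\sum_{j>i+1}r_j\le c_\alpha t^{\alpha-2}\tau_{i+1}^{1-\alpha}\le2r_{i+1}\le2^{i+2}f .
$$
Since also $f\ge\rho_1(\tau_i)$, we conclude that
\begin{equation}
\label{eq:W}
W\le6\,\omega(2^{-p}f)\,f\qquad\mbox{on } [0,1).
\end{equation}
Let $u=\zeta f^{1/p}$, with $\zeta$ as before. This function satisfies the
hypotheses of Lemma~\ref{lem:constr}. By \eqref{eq:W}, any Lagrangian with
$L\ge F(v)$ satisfies
\begin{equation}
\label{eq:active}
f+W\le C\omega(L)L\qquad\mbox{when $x$ is near $1$ and } v\ge u(x)/2 .
\end{equation}
Away from $x=1$, the functions $f$ and $W$ are bounded.

\medskip

(i) Take $L^0$ from Lemma~\ref{lem:constr} with $g=t^{-1-\alpha}$. With $\psi$ as
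in the proof of that lemma, let
$$
L=L^0+\psi\bigl(W(x)(v-u(x))\bigr),
$$
where the new term is zero for $x=1$. This term is nonnegative and convex in $v$,
and it vanishes for $v\le u(x)$. Hence $L$ satisfies \eqref{eq:regular}, and
\eqref{eq:active} gives the bound on $L_v$. The new term and its first derivatives
vanish along $y_0$. By Lemma~\ref{lem:constr}(a), it remains to show that $y_0$ is
the unique global minimizer.

Let $y=y_0+h$ be admissible, with $h=I^\alpha k$ and $J(y)\le J(y_0)$. Then
$J^0(y)\le J^0(y_0)$, so $|h|\le t$ and \eqref{eq:calib} holds. Furthermore,
$$
\sum_j\int_0^1r_jk_+\,dx=\int_0^1Wk_+\,dx\le1+\int_0^1\psi(Wk)\,dx<\infty ,
$$
and hence $\limsup_j\int_0^1r_jk\le0$. On the other hand, \eqref{eq:cut} with $d=1$
and dominated convergence give
\begin{equation}
\label{eq:limit}
\int_0^1r_jk\,dx=-\frac{\alpha}{\Gamma(1-\alpha)}\int_0^1\frac{h\,dx}{(t+\tau_j)^{1+\alpha}}
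\longrightarrow-\frac{\alpha}{\Gamma(1-\alpha)}\int_0^1\frac{h\,dx}{t^{1+\alpha}} .
\end{equation}
Thus $\int_0^1gh\ge0$, and \eqref{eq:calib} forces $k=0$.

\medskip

(ii) Now take $L^0$ and $\sigma$ from Lemma~\ref{lem:constr} with $g=0$. Choose
$\varphi\in L^p$ nonnegative and essentially unbounded on every subinterval, and
put $y_1=y_0-\epsilon\sigma I^\alpha\varphi$. Then $y_1(1)=y_b$. By
Lemma~\ref{lem:tools}(b),
$$
{}^C\!D^\alpha y_1=u-\epsilon(\sigma\varphi+e)
$$
with $e$ bounded, so the regular set of $y_1$ is empty. By
Lemma~\ref{lem:constr}(c), we can fix $\epsilon>0$ such that
${}^C\!D^\alpha y_1\le u+1$ and $J^0(y_1)\le J^0(y_0)+1$.

Every closed subset of the plane is the zero set of a smooth nonnegative function.
Let $l(x,y)$ be such a function for the graph of $y_1$, and define
$$
L=L^0+\psi\bigl(f(x)(v-u(x)-1)+W(x)z\bigr),
$$
where the new term is again zero for $x=1$. By \eqref{eq:W}, this term vanishes
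unless $v\ge u-6|z|\omega(f)$. For bounded $z$ and $x$ near $1$, this inequality
implies $v\ge u/2$, because $\omega(f)=o(u)$. As before, we obtain
\eqref{eq:regular}, and \eqref{eq:active} gives the bound on $L_v$ and $L_z$. Along
$y_1$ we have $z=0$ and the new term vanishes. Hence $J(y_1)=J^0(y_1)$.

Suppose that $y=y_0+I^\alpha k$ is admissible, $y\ne y_1$ and $J(y)\le J(y_1)$. By
Lemma~\ref{lem:constr}(b), $|y-y_0|\le t$. Therefore \eqref{eq:limit} holds, and
the numbers $\int_0^1r_jk$ are bounded. The indefinite integral $z$ of $y$ is
continuous and nonnegative, and $z(1)>0$. So $\int_0^1Wz=\infty$. Put
$f_i=\sum_{j\le i}2^{-j}r_j$. Since $1+\psi(s)\ge s_+\ge(f_i/f)s$, we have
$$
1+\int_0^1\psi\bigl(f\cdot(k-1)+Wz\bigr)\,dx
\ge\int_0^1f_i\cdot(k-1)\,dx+\int_0^1\frac{f_i}{f}\,Wz\,dx .
$$
As $i\to\infty$, the first integral on the right stays bounded, while the second
tends to $+\infty$ by monotone convergence. This contradicts the admissibility of
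$y$. Hence $y_1$ is the unique global minimizer.
\end{proof}

\begin{remark}
For a classical functional $\int L(x,y,y')\,dx$ with $L\in C^1$, a minimizer solves
the Euler--Lagrange equation on every interval on which it is Lipschitz, whatever
the growth of $L$. Theorem~\ref{thm:sharp}{\rm(i)} shows that this is false for
every order $\alpha\in(0,1)$.
\end{remark}


{\small
\begin{thebibliography}{99}

\bibitem{APT}
R. Almeida, S. Pooseh and D. F. M. Torres,
Fractional variational problems depending on indefinite integrals,
Nonlinear Anal. {\bf 75} (2012), 1009--1025.

\bibitem{BM}
J. M. Ball and V. J. Mizel,
One-dimensional variational problems whose minimizers do not satisfy the
Euler--Lagrange equation,
Arch. Rational Mech. Anal. {\bf 90} (1985), 325--388.

\bibitem{Bourdin}
L. Bourdin,
Existence of a weak solution for fractional Euler--Lagrange equations,
J. Math. Anal. Appl. {\bf 399} (2013), 239--251.
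{\tt arXiv:1203.1414}

\bibitem{BF}
L. Bourdin and R. A. C. Ferreira,
Legendre's necessary condition for fractional Bolza functionals with mixed
initial/final constraints,
J. Optim. Theory Appl. {\bf 190} (2021), 672--708.
{\tt arXiv:2005.05609}

\bibitem{BI}
L. Bourdin and D. Idczak,
A fractional fundamental lemma and a fractional integration by parts formula --
Applications to critical points of Bolza functionals and to linear boundary value
problems,
Adv. Differential Equations {\bf 20} (2015), 213--232.
{\tt arXiv:1402.0319}

\bibitem{BOT}
L. Bourdin, T. Odzijewicz and D. F. M. Torres,
Existence of minimizers for generalized Lagrangian functionals and a necessary
optimality condition --- Application to fractional variational problems,
Differential Integral Equations {\bf 27} (2014), 743--766.
{\tt arXiv:1403.3937}

\bibitem{CV}
F. H. Clarke and R. B. Vinter,
Regularity properties of solutions to the basic problem in the calculus of
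variations,
Trans. Amer. Math. Soc. {\bf 289} (1985), 73--98.

\bibitem{Davie}
A. M. Davie,
Singular minimisers in the calculus of variations in one dimension,
Arch. Rational Mech. Anal. {\bf 101} (1988), 161--177.

\bibitem{Ferreira}
R. A. C. Ferreira,
Fractional calculus of variations: a novel way to look at it,
Fract. Calc. Appl. Anal. {\bf 22} (2019), 1133--1144.

\bibitem{Ferriero}
A. Ferriero,
A direct proof of the Tonelli's partial regularity result,
Discrete Contin. Dyn. Syst. {\bf 32} (2012), 2089--2099.

\bibitem{Fraser}
C. G. Fraser,
Isoperimetric problems in the variational calculus of Euler and Lagrange,
Historia Math. {\bf 19} (1992), 4--23.

\bibitem{Gregory}
J. Gregory,
Generalizing variational theory to include the indefinite integral, higher
derivatives, and a variety of means as cost variables,
Methods Appl. Anal. {\bf 15} (2008), 427--435.

\bibitem{Ioffe}
A. D. Ioffe,
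On lower semicontinuity of integral functionals. I,
SIAM J. Control Optim. {\bf 15} (1977), 521--538.

\bibitem{LT}
M. J. Lazo and D. F. M. Torres,
The DuBois--Reymond fundamental lemma of the fractional calculus of variations and
an Euler--Lagrange equation involving only derivatives of Caputo,
J. Optim. Theory Appl. {\bf 156} (2013), 56--67.
{\tt arXiv:1210.0705}

\bibitem{Mania}
B. Mani\`a,
Sopra un esempio di Lavrentieff,
Boll. Un. Mat. Ital. {\bf 13} (1934), 147--153.

\bibitem{Riewe}
F. Riewe,
Nonconservative Lagrangian and Hamiltonian mechanics,
Phys. Rev. E {\bf 53} (1996), 1890--1899.

\bibitem{Samko}
S. G. Samko, A. A. Kilbas and O. I. Marichev,
{\it Fractional integrals and derivatives},
Gordon and Breach, Yverdon, 1993.

\bibitem{Stein}
E. M. Stein,
{\it Singular integrals and differentiability properties of functions},
Princeton Univ. Press, Princeton, 1970.

\bibitem{Tonelli}
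L. Tonelli,
{\it Fondamenti di calcolo delle variazioni}, 2 vols.,
Zanichelli, Bologna, 1921--1923.

\bibitem{YYM}
Shikhi Sh. Yusubov, Shakir Sh. Yusubov and E. N. Mahmudov,
The Euler--Lagrange and Legendre necessary conditions for fractional calculus of
variations, preprint, 2025.
{\tt arXiv:2506.06736}

\end{thebibliography}}

\end{document}
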